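# A Simple Analysis of Measurement Model Learning via Linear Relations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Tenenhaus, Le Brusquet and El Korso learn a 1-factor measurement model by clustering the rows of a low-rank factor of the covariance matrix. Their guarantee has three parts: these rows identify the clusters, the clustering cost vanishes at the true rank, and every other rank costs more. We prove the first part, in a stronger form, by one equality of kernels. We prove the second by compactness, for equal noise variances or any consistent first step. The third is false as stated, so it has no proof at full strength. For equal noise variances, we prove it for all larger ranks, and for smaller ranks under a condition that is necessary and sufficient whenever the population embedding is well defined. No eigenvector perturbation theorem is used.**

***Index Terms*—measurement models, latent variables, spectral clustering, rank selection.**

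## I. Introduction

A measurement model specifies the latent parents of each observed variable. When each has a single parent [2], learning the model is a clustering problem. The method of [1] extracts a rank-$k$ factor of the covariance matrix, normalizes its rows, aligns their signs, and runs $k$-means. It then keeps the rank of smallest cost. Theorem 1 of [1] describes the population factor by comparing its angles with those of a second factor built from the latent graph. Theorem 2 of [1] asserts that the true rank $r$ is optimal in large samples.

The closest earlier arguments concern degree-corrected block models. Lei and Rinaldo [3, Lemma 4.1], following Jin [4], obtain one direction per cluster by constructing an eigendecomposition from that of a smaller matrix. Ma, Su and Zhang [5, Theorem 3.1] count the directions that remain when too few eigenvectors are kept. We know of no other proof of the theorems of [1].

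We start instead from the fact that a full-rank factor preserves linear relations, an idea familiar from subspace segmentation [6]. It gives Theorem 1 without a second factor, angles or cases. For Theorem 2, we pass to subsequences along which the sample eigenvectors converge. The pigeonhole principle and the eigenvector equation then suffice. Along the way we rederive, in a few lines, the part of Anderson's limit theory [7] that we need.

Our proof of Theorem 2 is longer than the sketch in [1], because that sketch cannot be completed. It asserts that the cost stays away from zero for every $k\ne r$. In fact the cost equals zero at $k=1$ and tends to zero for every $k>r$. Section IV gives counterexamples that explain our changes to the statement.

## II. Background

We write $[\![m]\!]=\{1,\dots,m\}$. The $i$-th row of a matrix $Y$ is $Y_i$, and $e_i$ is a standard basis vector. A *line* is a one-dimensional subspace.

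### A. Problem Setting

The latent vector $\mathbf L\in\mathbb R^r$ and the observed vector $\mathbf X\in\mathbb R^m$ satisfy $\mathbf L=C^{\mathrm T}\mathbf L+N_L$ and $\mathbf X=B\mathbf L+N_X$. Here $C$ holds the edge weights of a directed acyclic graph, and the noise coordinates are independent Gaussians with positive variances. Thus the covariance $\Sigma_L$ of $\mathbf L$ is positive definite, and
$$\Sigma_X=\Sigma_\star+\Omega_X,\qquad \Sigma_\star=B\Sigma_LB^{\mathrm T},$$
with $\Omega_X$ diagonal. The noise is *homoskedastic* if $\Omega_X=\omega I$. The following is assumed throughout.

**Assumption 1** (1-factor measurement). We have $B_i=b_ie_{\phi(i)}^{\mathrm T}$ with $b_i\neq0$, and each *cluster* $\phi^{-1}(\ell)$, $\ell\in[\![r]\!]$, has at least three elements.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma_\star$. For a choice of corresponding orthonormal eigenvectors $v_p$, put $V_k=[v_1,\dots,v_k]$ and $\Lambda_k=\mathrm{Diag}(\lambda_1,\dots,\lambda_k)$.

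### B. The Method

The two algorithms of [1] take a rank $1\le k<m$ and a tolerance $\epsilon$.

**Algorithm 1.** Given a covariance matrix with eigenvalues $s_1\ge\dots\ge s_m$ and orthonormal eigenvectors $u_p$, let $\bar\omega$ be the median of $s_{k+1},\dots,s_m$. Return
$$Y=\big[\sqrt{s_1-\bar\omega}\,u_1,\ \dots,\ \sqrt{s_k-\bar\omega}\,u_k\big].$$

**Algorithm 2.**

1. Compute $Y$ from the covariance $\widehat\Sigma$ of $N$ independent samples, by Algorithm 1 or by HeteroPCA [8].
2. Set $y_i=Y_i/\|Y_i\|$.
3. For the pairs $i<j$ in lexicographic order, replace $y_j$ by $-y_j$ if $\langle y_i,y_j\rangle<-(1-\epsilon)$.
4. Assign at most $k$ labels so as to minimize $\frac12\sum_i\|y_i-c_i\|^2$, where $c_i$ is the mean of the rows labeled like $i$. Call the minimum $\Phi_k$.

Thus $k$-means is understood as exact minimization. The proof of Theorem 2 also works for any constant-factor approximation. For $N>m$, the matrix $\widehat\Sigma$ has a density, so Algorithm 1 almost surely returns no zero row.

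The model stays fixed as $N\to\infty$. We make the small tolerance required in [1] explicit: $0<\epsilon<1-\rho$, where $\rho<1$ is the largest absolute correlation between distinct latent variables ($\rho=0$ if $r=1$).

## III. Main Results

All proofs are in Appendix A.

### A. Clustering via Linear Relations

The first result contains Theorem 1 of [1] and its extension in Remark 2 of [1].

**Theorem 1.** *Let $Y$ be the output of Algorithm 1 on $\Sigma_X$ with $k=r$ and homoskedastic noise, or any matrix with $YY^{\mathrm T}=\Sigma_\star$. Then*
$$\ker Y^{\mathrm T}=\ker B^{\mathrm T}.$$
*In particular, the rows of $Y$ are nonzero, the rows of each cluster span one line, and these $r$ lines are linearly independent.*

### B. Large Sample Limit

*1) Recovery and comparison of costs:* A rank that is too small is exposed when the truncated rows need more than $k$ lines.

**Definition 1.** A rank $k<r$ is *detectable* if, for every choice of $V_k$, the rows of $V_k$ cannot be covered by $k$ lines.

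**Theorem 2.** *Suppose that the noise is homoskedastic and that step 1 uses Algorithm 1.*

*(i) For $k=r$, almost surely $\Phi_r\to0$ and the labels give the true clusters for all large $N$.*

*(ii) If $r<k<m$, or if $k<r$ is detectable, then $\mathbb P(\Phi_r<\Phi_k)\to1$.*

*Part (i) also holds for arbitrary noise variances and any first step such that $YY^{\mathrm T}\to\Sigma_\star$ almost surely.*

For $k>r$, the inequality comes from a difference of rates. The cost $\Phi_r$ is of order at most $N^{-1}$. A superfluous eigenvalue exceeds $\bar\omega$ by order $N^{-1/2}$ and enters $Y$ through its square root. This makes $\Phi_k$ of order at least $N^{-1/2}$.

*2) Model selection:* Keep the setting of Theorem 2. The normalized population rows at rank $k<r$ are well defined, up to an isometry, when $\lambda_k>\lambda_{k+1}$ and $V_k$ has no zero row. In that case detectability is also necessary.

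**Proposition 1.** *Suppose that $k<r$ is not detectable, that $\lambda_k>\lambda_{k+1}$, and that $V_k$ has no zero row. Then $\liminf_N\mathbb P(\Phi_k<\Phi_r)>0$ for every small enough $\epsilon$.*

The condition is nevertheless generic for connected models.

**Proposition 2.** *Fix $\phi$ and the law of $\mathbf L$, and suppose that the latent graph is connected when directions are ignored. For Lebesgue-almost every $(b_1,\dots,b_m)$, all ranks $2\le k<r$ are detectable.*

For these models, minimizing $\Phi_k$ over any subset of $\{2,\dots,m-1\}$ that contains $r$ recovers the rank and the clusters with probability tending to one. Neither proposition is used in the proofs of the theorems.

## IV. Counterexamples

Theorem 2 of [1] claims that $\Phi_r\to0$ with either first step, and that $\Phi_r<\Phi_k$ in the limit for all $k\neq r$. Examples 1–3 use Algorithm 1 with homoskedastic noise.

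**Example 1** (rank one). For $k=1$, every $y_i$ is $\pm1$, and the pairs $(1,j)$ in step 3 make all of them equal. So $\Phi_1=0$. The claimed inequality therefore fails in every model with $r\ge2$.

**Example 2** (larger ranks). For $k>r$, the last $k-r$ columns of $Y$ tend to zero. Lemma 1(b) below then gives $\Phi_k\to0$. Hence part (ii) cannot be strengthened to an inequality between limits.

**Example 3** (rank three). The experiments in [1] search over $k\ge3$, but this restriction does not repair the claim. Take $r=4$, unit noise variances, and a single latent edge $L_1\to L_2$ of weight one. Give each latent variable three children, with all $b_i=1$. The nonzero eigenvalues of $\Sigma_\star$ are
$$\tfrac32(3+\sqrt5),\quad 3,\quad 3,\quad \tfrac32(3-\sqrt5).$$
The three leading eigenvectors can be chosen with supports $\phi^{-1}(\{1,2\})$, $\phi^{-1}(3)$ and $\phi^{-1}(4)$. The rows of $V_3$ are then nonzero and lie on the coordinate axes. By Proposition 1, rank 3 beats the true rank with probability bounded away from zero. This persists under small changes of the edge weights.

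**Example 4** (HeteroPCA). This algorithm sets the diagonal of $\widehat\Sigma$ to zero. It then repeatedly replaces the diagonal by that of the best rank-$k$ approximation. Its guarantee in [8] needs an incoherence condition, and it is known to suffer from ill-conditioning [9]. We show that Assumption 1 does not suffice, for any fixed number of iterations.

Take $k=r=2$, $\Sigma_L=I$, and clusters with weights $(1,1,2)$ and $(\frac12,\frac12,\frac12)$. Every population iterate is block diagonal, with blocks
$$M_1=\begin{pmatrix}d&1&2\\1&d&2\\2&2&0\end{pmatrix},\qquad M_2=\frac14\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad 0\le d\le1 .$$
Indeed, the eigenvalues of such a matrix are $d-1,\frac12,-\frac14,-\frac14$ and the roots $\theta_1,\theta_2$ of $x^2-(1+d)x-8$. These roots have modulus at least 2, so they are the ones retained, and the update is $d\mapsto(1+d)/2$. Their unit eigenvectors $w_1,w_2\in\mathbb R^3$ span the plane generated by $(1,1,0)$ and $(0,0,1)$.

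Use the coupling (2) of Appendix A. Because of the gap in the singular values, each sample iterate converges to its population version. With suitable column signs, $Y_1$ and $Y_3$ therefore have linearly independent limits. By the eigenvector equation, the last three coordinates of the $p$-th retained eigenvector, multiplied by $\sqrt N$, tend to
$$(\theta_pI-M_2)^{-1}G_{21}w_p,\qquad p=1,2,$$
where $G_{21}$ is the lower left block of $G$. These two vectors have a joint density. So the line of $Y_4$ almost surely tends to a third line. Lemma 1(a) gives $\liminf\Phi_2>0$ almost surely in the coupling. Thus $\Phi_r$ does not tend to zero, even in probability.

## V. Conclusion

Identification of the clusters reduces to $\ker Y^{\mathrm T}=\ker B^{\mathrm T}$, and recovery at the true rank follows by compactness. The rank comparison of [1] needs a correction, which we proved for homoskedastic noise. We make no claim about rank selection with HeteroPCA, or about undetectable ranks $k\ge2$ whose population embedding is not well defined.

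## Appendix A

***Proof of Theorem 1.*** Since $\Sigma_L$ is positive definite, $\ker\Sigma_\star=\ker B^{\mathrm T}$, which has dimension $m-r$. So Algorithm 1, applied to $\Sigma_\star+\omega I$, finds $\bar\omega=\omega$ and $YY^{\mathrm T}=\Sigma_\star$. Hence $\ker Y^{\mathrm T}=\ker\Sigma_\star=\ker B^{\mathrm T}$. In other words, the rows of $Y$ satisfy exactly the same linear relations as the vectors $b_ie_{\phi(i)}$. □

For Theorem 2, let $d_{ij}=\min_\pm\|y_i\pm y_j\|$. Flipping does not change this quantity.

**Lemma 1.** *(a) If $i\neq j$ share a label, then $\Phi_k\ge d_{ij}^2/4$. Any $k+1$ indices contain such a pair.*

*(b) Let $Y$ converge to a matrix whose rows are nonzero and occupy $n\le k$ lines, with pairwise absolute cosines below $1-\epsilon$. Write $i\sim j$ if the limiting rows share a line. Then eventually $\Phi_k\le\frac m2\max_{i\sim j}d_{ij}^2$, which tends to zero. If $n=k$, the labels eventually give the classes of $\sim$.*

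*Proof.* (a) Use $\|y_i-c\|^2+\|y_j-c\|^2\ge\frac12\|y_i-y_j\|^2$ and the pigeonhole principle.

(b) Eventually $|\langle y_i,y_j\rangle|>1-\epsilon$ exactly when $i\sim j$. Let $f$ be the first index of a class. After the pairs $(f,j)$ are processed, each member $j$ of the class has $\|y_j-y_f\|=d_{fj}\to0$. All inner products in the class are then positive, so it undergoes no further flip. Labeling by classes, with $y_f$ in place of the mean, gives the bound. By (a), different classes eventually share no label. If $n=k$, each class thus has exactly one label. □

***Proof of Theorem 2.*** A statement holds for all large $N$ if every subsequence has a further subsequence along which it eventually holds. We may therefore assume that bounded sequences converge.

Almost surely $\widehat\Sigma\to\Sigma_X$. Assume that each eigenpair $(s_p,u_p)$ converges. The limits form an ordered eigendecomposition of $\Sigma_X$, so we may write $s_p\to\omega+\lambda_p$ and $u_p\to v_p$. Since $m\ge3r$, more than half of $s_{k+1},\dots,s_m$ tend to $\omega$. Hence $\bar\omega\to\omega$ and
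$$Y\to V_k\Lambda_k^{1/2}.\tag{1}$$

*Part (i).* For $k=r$, we have $YY^{\mathrm T}\to\Sigma_\star$, by (1) or by hypothesis. Thus $Y$ is bounded, and we may assume that it converges. By Theorem 1, the limit has one line per cluster. Its Gram matrix is $B\Sigma_LB^{\mathrm T}$, so the absolute cosines between these lines are at most $\rho$. Apply Lemma 1(b).

*Part (ii), $k<r$.* By (1) and detectability, some $k+1$ rows have pairwise linearly independent limits. Lemma 1(a) gives $\liminf\Phi_k>0$, while $\Phi_r\to0$.

*Part (ii), $k>r$.* By the central limit theorem, $\sqrt N(\widehat\Sigma-\Sigma_X)$ converges in law to a Gaussian matrix $G$. Since $\Sigma_X$ is positive definite, $G$ has a positive density on the symmetric matrices. Skorokhod's theorem [10, Theorem 6.7] says that random vectors converging in law can be realized, with the same individual laws, so as to converge almost surely. This does not change $\mathbb P(\Phi_r<\Phi_k)$, so assume
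$$\sqrt N(\widehat\Sigma-\Sigma_X)\to G\quad\text{almost surely.}\tag{2}$$
Multiplying by $v_q^{\mathrm T}$ on the left and by $u_p$ on the right gives
$$\sqrt N\,(s_p-\omega-\lambda_q)\,v_q^{\mathrm T}u_p\to v_q^{\mathrm T}Gv_p.\tag{3}$$
We use (3) twice with $q>r$. For these indices $\lambda_q=0$, and the $v_q$ span $K:=\ker B^{\mathrm T}$.

First take $p\le r$. Then (3) gives $v_q^{\mathrm T}u_p=O(N^{-1/2})$. If $\phi(i)=\phi(j)$ and $t=b_i/b_j$, then $e_i-te_j\in K$. So at rank $r$,
$$d_{ij}\le 2\|Y_i-tY_j\|/\|Y_i\|=O(N^{-1/2}).\tag{4}$$
Lemma 1(b) yields $\Phi_r=O(N^{-1})$.

Now take $p>r$. For $q=p$, (3) says that $\sqrt N(s_p-\omega)\to\mu_p:=v_p^{\mathrm T}Gv_p$. For $q\ne p$, it then says that $v_q^{\mathrm T}Gv_p=0$. So the pairs $(\mu_p,v_p)$, $p>r$, are the ordered eigenpairs of the quadratic form $G$ restricted to $K$. The law of this form has a density. It is also invariant under orthogonal maps of $K$, because $\Sigma_X$ is. Hence almost surely $\mu_{r+1}>\mu_{r+2}$, and the line of $x:=v_{r+1}$ is uniformly distributed in $K$.

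Put $\sigma_i=(\Sigma_\star)_{ii}^{1/2}$. Every nonzero vector in $K^\perp$, the column space of $B$, has at least three nonzero entries. So $e_i/\sigma_i\pm e_j/\sigma_j\notin K^\perp$ for $i\neq j$, and almost surely $x_i/\sigma_i\pm x_j/\sigma_j\ne0$.

At rank $k$, we have $\|Y_i\|\to\sigma_i$ and $\bar\omega\le s_{r+2}$. Keeping only coordinate $r+1$ of the rows in Lemma 1(a), we get
$$\liminf\sqrt N\,\Phi_k\ \ge\ \frac{\mu_{r+1}-\mu_{r+2}}4\,\min_{i\ne j,\ \pm}\Big(\frac{x_i}{\sigma_i}\pm\frac{x_j}{\sigma_j}\Big)^2>0 .$$
Thus, almost surely in the coupling, $\Phi_r<\Phi_k$ for all large $N$. □

***Proof of Proposition 1.*** Keep the coupling and the subsequence convention. For small $\epsilon$, Lemma 1(b) applies at rank $k$. If $i\sim j$, some $e_i-te_j$ with $t\ne0$ lies in the span of $v_{k+1},\dots,v_m$. Use (3) for $p\le k<q$, together with the inequality in (4). This gives
$$\limsup N\Phi_k\le c\,\|GV_k\|_F^2,$$
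where $c$ depends only on the model.

At rank $r$, fix $i\ne j$ in one cluster and put $a=e_i-(b_i/b_j)e_j\in K$. By (3), $\sqrt N\,a^{\mathrm T}Y\to h(G):=a^{\mathrm T}GV_r\Lambda_r^{-1/2}$. Moreover,
$$d_{ij}\ge\frac{\mathrm{dist}(Y_i,\mathbb RY_j)}{\|Y_i\|}=\frac{\mathrm{dist}(a^{\mathrm T}Y,\mathbb RY_j)}{\|Y_i\|}.$$
Let $g$ be row $j$ of $V_r\Lambda_r^{1/2}$. Since $i$ and $j$ eventually share a label, Lemma 1(a) gives
$$\liminf N\Phi_r\ge \mathrm{dist}(h(G),\mathbb Rg)^2/(4\sigma_i^2).$$

Both bounds are continuous in $G$ and independent of the choice of eigenvectors. Evaluate them at $G_0=av_r^{\mathrm T}+v_ra^{\mathrm T}$. The first is zero, since $G_0V_k=0$. The second is positive: $h(G_0)$ is a nonzero multiple of $e_r^{\mathrm T}$, whereas one of the first $k$ entries of $g$ is nonzero. So the second bound exceeds the first on a neighborhood of $G_0$. This neighborhood has positive probability, and Fatou's lemma concludes. □

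***Proof of Proposition 2.*** Write $A=\Sigma_L$. For every nonempty proper subset $S\subset[\![r]\!]$, we have $A_{S,S^c}\ne0$. Otherwise $\mathbf L_S$ and $\mathbf L_{S^c}$ would be independent. Regressing each variable on its predecessors in a topological order recovers $C$, so no edge would join $S$ to $S^c$.

Let $D=B^{\mathrm T}B=\mathrm{Diag}(\delta_1,\dots,\delta_r)$. The map $b\mapsto\delta$ is a submersion, so it suffices to show that the exceptional $\delta$ lie in a null set. Suppose that $2\le k<r$ and that $k$ lines cover the rows of some $V_k$. Put $Z=B^{\mathrm T}V_k$. Then
$$V_k=BD^{-1}Z,\qquad DAZ=Z\Lambda_k .$$
Thus $Z$ has rank $k$, its rows lie on $k$ lines, and its column space is invariant under $DA$.

Let $z$ be the first column of $Z$, rescaled so that $\|z\|=\lambda_1$, and let $T$ be its support. Then
$$\delta_\ell=\|z\|\,z_\ell/(Az)_\ell\qquad(\ell\in T).$$
This expresses $\delta_T$ as a smooth function of $z_T$ on an open subset of $\mathbb R^T$. Such a map sends null sets to null sets. It remains to confine $z_T$ to finitely many null sets determined by $A$.

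If $T\ne[\![r]\!]$, the eigenvector equation gives $A_{T^c,T}z_T=0$, which defines a proper subspace.

If $T=[\![r]\!]$, split $z$ into pieces with disjoint supports, according to the lines of the rows of $Z$. Every column of $Z$ is a combination of these at most $k$ pieces. So there are exactly $k$ pieces, and they form a basis of the column space. As $2\le k<r$, one piece has a support $S$ with $2\le|S|<r$. Apply $DA$ to this piece and to the sum of the others. Both images restrict on $S$ to multiples of $z_S$. Hence $A_{S,S}z_S$ and $A_{S,S^c}z_{S^c}$ are linearly dependent. For almost every $z_{S^c}$ the latter vector is nonzero. Since $A_{S,S}$ is invertible, $z_S$ is then confined to a line in $\mathbb R^S$. By Fubini's theorem, such $z$ form a null set. □

## References

[1] S. Dong, A. Tenenhaus, L. Le Brusquet, and M. N. El Korso, "Learning measurement models via subspace identification and clustering," IEEE, 2025. Available: https://ieeexplore.ieee.org/document/11073322

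[2] R. Silva, R. Scheines, C. Glymour, and P. Spirtes, "Learning measurement models for unobserved variables," in *Proc. 19th Conference on Uncertainty in Artificial Intelligence*, 2003, pp. 543–550.

[3] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *The Annals of Statistics*, vol. 43, no. 1, pp. 215–237, 2015.

[4] J. Jin, "Fast community detection by SCORE," *The Annals of Statistics*, vol. 43, no. 1, pp. 57–89, 2015.

[5] S. Ma, L. Su, and Y. Zhang, "Determining the number of communities in degree-corrected stochastic block models," arXiv:1809.01028, 2019.

[6] J. P. Costeira and T. Kanade, "A multibody factorization method for independently moving objects," *International Journal of Computer Vision*, vol. 29, no. 3, pp. 159–179, 1998.

[7] T. W. Anderson, "Asymptotic theory for principal component analysis," *The Annals of Mathematical Statistics*, vol. 34, no. 1, pp. 122–148, 1963.

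[8] A. R. Zhang, T. T. Cai, and Y. Wu, "Heteroskedastic PCA: Algorithm, optimality, and applications," *The Annals of Statistics*, vol. 50, no. 1, pp. 53–80, 2022.

[9] Y. Zhou and Y. Chen, "Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA," arXiv:2303.06198, 2023.

[10] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.
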